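\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\W}{\mathcal W_1}
\newcommand{\fJ}{\mathfrak J}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfa}{\mathbf a}
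\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1.} (#2).}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\dist}{dist}

\title{Sharp rates for learning mean field optimal controls\\ from one simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate of convergence of the algorithm of Soner, Teichmann and Yan, which solves a discrete-time mean field control problem in $\R^d$ by training a feedback control on one simulation of $N$ particles. For Lipschitz coefficients, under a small ball condition, ReLU networks with four hidden layers reach the optimal value at the rate $(\log N/N)^{1/(d+2)}$, in mean and almost surely. Neither convexity nor regularity of optimal controls is assumed. No hypothesis class chosen independently of the costs does better, even by the logarithm. For additive Gaussian noise we give a problem specific architecture that attains the sampling rate $N^{-1/d}$ when $d\ge3$.
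\end{abstract}

\section{Introduction}

Mean field control describes a planner who steers a large population of agents whose dynamics and costs depend on the distribution of the population; see \cite{CD}. The value function lives on a space of measures, so that grid methods are rarely practical. A common alternative is to simulate $N$ particles and to minimize their cost over a class of neural networks. One would then like to know how large the network should be for a given $N$, and how accurate the result is. We answer both questions for the algorithm that uses a single simulation.

\medskip
\noindent\emph{Existing learning methods.}
In \cite{CL,DLZ,PW} the particle system is simulated afresh throughout the training, and the objective is its expected cost. Soner, Teichmann and Yan \cite{STY} instead draw the initial positions and the noise once, and minimize the realized cost. This is cheaper, but the minimizer depends on the future of the noise. Reppen and Soner \cite{RS} showed, in classical stochastic control, that large networks exploit this dependence and return values below the true optimum. The size of the network must therefore be tied to $N$.

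\medskip
\noindent\emph{Theoretical results and rates.}
Let $v(\mu)$ be the mean field value and $V^N_K$ the minimal realized cost over the $K$-th hypothesis class. The main result of \cite[Theorem 6.1]{STY} is that
\begin{equation}\label{eq:sty}
\lim_{K\to\infty}\lim_{N\to\infty}|V^N_K-v(\mu)|=0\qquad\text{a.s.},
\end{equation}
for Lipschitz coefficients and compactly supported noise and initial law. It gives neither a rate nor a rule for choosing $K$, and \cite[Remark 6.3]{STY} points to further regularity of the coefficients and of the value function as the route to rates.

The quantitative results that we know of address other parts of the error. For the \emph{expected} cost of the particle system, minimized over all adapted controls, rates in discrete time are due to Motte and Pham \cite{MP} and to Lauri\`ere and Talbi \cite{LT}, who obtain $N^{-1/d}$ for $d\ge3$. Munoz \cite{Mu} proves this rate in continuous time, and \cite{BCLR} treats path-dependent problems. These bounds involve neither a hypothesis class nor overlearning. The network estimates of \cite{CL} rely on a regular optimal feedback. Those of \cite{HPBL,BCSW}, for classical control, are expressed through the error in approximating an optimal or nearly optimal feedback. Generalization bounds for classical control are proved in \cite{RS,BCR}.

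The difficulty in our setting is that an optimal feedback need not exist. A cost that is nonlinear in the law may require nearby agents to act differently, and nearly optimal feedbacks then oscillate faster and faster. We therefore do not approximate a feedback. We reproduce only its cost and its effect on the next distribution.

\medskip
\noindent\emph{Contributions of this paper.}
\begin{itemize}
\item For fully connected ReLU networks with four hidden layers of width $K$, Theorem \ref{thm:main} replaces \eqref{eq:sty} by
\[
\E|V^N_K-v(\mu)|\le C\Big(K^{-2/d}+K\sqrt{\log N/N}\Big),
\]
with a matching almost sure bound. The best width gives $(\log N/N)^{1/(d+2)}$. Second moments replace compact support. We add a small ball condition, without which convergence can be arbitrarily slow.
\item Under a condition on the transition kernel, which holds for additive Gaussian noise, the trained network is optimal for the mean field problem up to an error of the same order.
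\item The rate, including its logarithm, cannot be improved by any hypothesis class that is chosen independently of the costs (Theorem \ref{thm:lower}).
\item For additive Gaussian noise, an explicit architecture that contains the drift and the running cost needs only $C(\log N)^{2d}$ parameters (Theorem \ref{thm:gauss}). For $d\ge3$ it attains $N^{-1/d}$, so that one simulation gives the rate that \cite{LT} obtains with exact expectations. If the interaction is through finitely many moments, its rate is $N^{-1/2}$ up to logarithms in every dimension.
\end{itemize}
As in \cite{STY}, we study the minimum of the loss and not the gradient method used to find it.

\medskip
\noindent\emph{Organization of the paper.}
Sections \ref{sec:problem} and \ref{sec:algo} recall the control problems and the algorithm. Section \ref{sec:conv} proves the rate and Section \ref{sec:lower} its optimality. Section \ref{sec:gauss} treats the problem specific architecture and Section \ref{sec:concl} concludes. The Appendix discusses the two assumptions that are not made in \cite{STY}.

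\subsection{Notations}
We fix a horizon $T\ge1$, set $\cT:=\{0,\dots,T-1\}$, and always take $N\ge2$. We write $\br x:=1+|x|$, $\one:=(1,\dots,1)$ and $\nu(f):=\int f\,\dd\nu$. The probability measures with finite second moment form the set $\cP_2$, and $\W$ is the Wasserstein-1 distance. The empirical measure of $\bfx=(x_1,\dots,x_N)$ is $\mu^N(\bfx)$, and that of the pairs $(x_i,a_i)$ is $\mu^N(\bfx,\bfa)$. We set
\[
\varrho(t):=\max(t,0),\qquad H(t):=\varrho(t)-\varrho(t-1)\in[0,1].
\]
The control set $A\subset\R^k$ is compact and convex, and $A_N\subset A$ is a $1/N$-net with at most $CN^k$ points. The set $\cC$ of \emph{feedback controls} consists of the maps $\alpha:\cT\times\R^d\times\cP_2(\R^d)\to A$ that are Lipschitz in $(x,\nu)$, with $\W$ as the distance between measures.

The constant $C$ may change from line to line. It depends only on the dimensions, on $T$, and on the constants $c_*,\beta,\kappa$ introduced below. For random variables $Y_N$ we write $Y_N=\cO(\epsilon_N)$ if
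\[
\E|Y_N|\le C\epsilon_N\ \text{ for all }N\qquad\text{and}\qquad\limsup_{N\to\infty}|Y_N|/\epsilon_N\le C\ \text{ a.s.}
\]

\section{Control problems}\label{sec:problem}
We are given a drift $b$, a $d\times d'$ matrix $\sigma$ and a running cost $\ell$, which are functions of $(j,x,\nu,a)\in\cT\times\R^d\times\cP_2(\R^d)\times A$, and a terminal cost $G(x,\nu)$. The initial law is $\mu$ and the law of the noise is $\gamma$.

\subsection{Mean field optimal control problem}
Let $X_0\sim\mu$ and $\xi_0,\dots,\xi_{T-1}\sim\gamma$ be independent. For $\alpha\in\cC$ the state follows
\[
X_{j+1}=X_j+b(j,X_j,\mu_j,a_j)+\sigma(j,X_j,\mu_j,a_j)\,\xi_j,\qquad a_j=\alpha(j,X_j,\mu_j),
\]
where $\mu_j$ is the law of $X_j$. The cost and the value are
\[
J(\mu,\alpha):=\E\Big[\sum_{j\in\cT}\ell(j,X_j,\mu_j,a_j)+G(X_T,\mu_T)\Big],\qquad v(\mu):=\inf_{\alpha\in\cC}J(\mu,\alpha).
\]
We denote by $P_j(x,\nu,a)$ the law of $x+b(j,x,\nu,a)+\sigma(j,x,\nu,a)\xi_j$.

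\subsection{$N$-particle system}
Let $(X_0^i,\xi^i_0,\dots,\xi^i_{T-1})_{i\ge1}$ be independent copies of $(X_0,\xi_0,\dots,\xi_{T-1})$. With $\mu^N_j:=\mu^N(X^1_j,\dots,X^N_j)$ and $a^i_j=\alpha(j,X^i_j,\mu^N_j)$, the particles follow
\begin{equation}\label{eq:part}
X^i_{j+1}=X^i_j+b(j,X^i_j,\mu^N_j,a^i_j)+\sigma(j,X^i_j,\mu^N_j,a^i_j)\,\xi^i_j .
\end{equation}
Their realized cost is the random variable
\[
\fJ^N(\alpha):=\frac1N\sum_{i=1}^N\Big[\sum_{j\in\cT}\ell(j,X^i_j,\mu^N_j,a^i_j)+G(X^i_T,\mu^N_T)\Big].
\]

\section{Numerical algorithm}\label{sec:algo}

\subsection{Hypothesis class}
Fix at most $N$ Lipschitz features $g_1,g_2,\dots:\R^d\to[-1,1]$, possibly none, and a number $\kappa>0$. Let $\cN^N_K\subset\cC$ be the set of controls
\[
\alpha(j,x,\nu)=\mathrm{pr}_A\circ\Lambda_5\circ\varrho\circ\Lambda_4\circ\cdots\circ\varrho\circ\Lambda_1\,\big(j,x,\nu(g_1),\nu(g_2),\dots\big).
\]
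Here $\mathrm{pr}_A$ is the projection on $A$, the four hidden layers have width $K$, and the $\Lambda_l$ are affine maps with coefficients in $[-N^\kappa,N^\kappa]$. Thus our index $K$ is a width, whereas in \cite{STY} it bounds the Lipschitz constant.

\subsection{Algorithm}
Given a class $\cN\subset\cC$, the algorithm of \cite{STY} simulates the initial positions and the noise once and computes
\[
V^N(\cN):=\inf_{\alpha\in\cN}\fJ^N(\alpha).
\]
To use a trained control $\alpha$ outside the sample, we store the features met in training. This gives the \emph{frozen control} $\alpha^\circ(j,x):=\alpha(j,x,\mu^N_j)$, where $\mu^N_j$ comes from \eqref{eq:part} with the control $\alpha$. Clearly $\fJ^N(\alpha^\circ)=\fJ^N(\alpha)$. We define the \emph{regret}
\[
\cR^N(\cN):=\sup_{\alpha\in\cN}\Big\{\big[J(\mu,\alpha^\circ)-v(\mu)\big]-\big[\fJ^N(\alpha)-V^N(\cN)\big]\Big\}\ \ge0,
\]
where $J(\mu,\alpha^\circ)$ is computed with the training sample held fixed. If training stops within $\eta$ of the minimal loss, the frozen control is $(\eta+\cR^N(\cN))$-optimal for the mean field problem. We set $V^N_K:=V^N(\cN^N_K)$ and $\cR^N_K:=\cR^N(\cN^N_K)$.

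\section{Convergence}\label{sec:conv}

\begin{assumption}[Standing assumption]\label{asm:main}
There are constants $c_*\ge1$ and $\beta>0$ with the following properties.
\begin{itemize}
\item (Lipschitz continuity) The functions $b,\sigma,\ell,G$ are $c_*$-Lipschitz in $(x,\nu,a)$, and are bounded by $c_*$ when $(x,\nu)=(0,\delta_0)$. Moreover $|a|\le c_*$ on $A$.
\item (Moments) The second moments of $\mu$ and $\gamma$ are at most $c_*$.
\item (Small balls) The measures $\mu$ and $P_j(x,\nu,a)$ give mass at most $c_*r^\beta$ to each ball of radius $r$.
\end{itemize}
\end{assumption}

The last condition allows controlled volatility, noise that acts on one coordinate only, and singular laws. The next assumption is needed only for the regret.

\begin{assumption}[Stable kernels]\label{asm:tv}
For all $j,x,a,\nu,\nu'$ and all Borel $f$ with $|f|\le\br\cdot$,
\[
|P_j(x,\nu,a)(f)-P_j(x,\nu',a)(f)|\le c_*\big(\br x+(\nu+\nu')(\br\cdot)\big)\,\W(\nu,\nu').
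\]
\end{assumption}

It holds if $b$ and $\sigma$ do not depend on the law. It also holds for nondegenerate additive Gaussian noise; see \eqref{eq:gausstv}.

\begin{theorem}[Rate of the algorithm]\label{thm:main}
Let Assumption \ref{asm:main} hold and let $\kappa\ge7+4/\beta$. For every sequence of widths $K=K_N\ge1$,
\[
V^N_K-v(\mu)=\cO\Big(K^{-2/d}+K\sqrt{\log N/N}\Big).
\]
In particular, $K=\lceil(N/\log N)^{d/(2d+4)}\rceil$ gives
\[
V^N_K-v(\mu)=\cO\big((\log N/N)^{1/(d+2)}\big).
\]
If Assumption \ref{asm:tv} holds as well, then $\cR^N_K$ satisfies the same bounds.
\end{theorem}

The proof has the following steps.
\begin{itemize}
\item We measure by a \emph{defect} how far a sequence of measures is from following the mean field dynamics. Its cost can be below $v(\mu)$ only by a multiple of the defect (Lemma \ref{lem:below}). No Lipschitz constant of a control enters this bound.
\item We replace an arbitrary assignment of actions to the particles by one that changes only $CK^2$ times along a suitable ordering and has nearly the same effect (Lemma \ref{lem:compress}). A network of width $K$ reproduces it exactly (Lemma \ref{lem:net}).
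\item We bound the defect of the particle system uniformly over the hypothesis class (Proposition \ref{prop:poc}).
\end{itemize}

\begin{remark}
Theorem \ref{thm:main} concerns a concrete class of networks, while \eqref{eq:sty} holds for abstract classes with the universal approximation property. It also uses the small ball condition and the compactness of $A$, which \cite{STY} does not. The Appendix shows that no rate holds under the assumptions of \cite{STY} alone. It also gives a version without the small ball condition, and replaces compactness by coercivity.
\end{remark}

\subsection{Flows and their defects}
The comparison in this subsection is a pathwise form of the one-step arguments of \cite{MP,LT}. It is also close to the repeated recoupling of \cite{Mu}.

For a state-action law $m\in\cP_2(\R^d\times A)$ with state marginal $\bar m$, set
\[
\Gamma^\nu_j(m):=\int P_j(x,\nu,a)\,m(\dd x,\dd a),\qquad L^\nu_j(m):=\int\ell(j,x,\nu,a)\,m(\dd x,\dd a).
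\]
We omit the superscript when $\nu=\bar m$. By coupling, both maps are $C$-Lipschitz in $(\nu,m)$ for $\W$. The quantity
\[
D_j(m',m):=\W(\Gamma_j(m'),\Gamma_j(m))+\big(L_j(m')-L_j(m)\big)^+
\]
satisfies the triangle inequality and is at most $C\W(m',m)$. Gluing $m$ to an optimal coupling of $\bar m$ and $\nu$ gives a law $m[\nu]$, with state marginal $\nu$ and the action marginal of $m$, such that
\begin{equation}\label{eq:glue}
D_j(m[\nu],m)\le C\,\W(\nu,\bar m).
\end{equation}

A \emph{flow} $\bfm=(m_0,\dots,m_{T-1},\bar m_T)$ consists of $T$ state-action laws and a terminal state law. Its cost and its defect are
\[
L(\bfm):=\sum_{j\in\cT}L_j(m_j)+\bar m_T\big(G(\cdot,\bar m_T)\big),\qquad
\dfc(\bfm):=\W(\bar m_0,\mu)+\sum_{j\in\cT}\W(\bar m_{j+1},\Gamma_j(m_j)).
\]
For $\alpha\in\cC$, the laws of $(X_j,a_j)$ and of $X_T$ form a flow $\bfm^\alpha$ with cost $J(\mu,\alpha)$ and zero defect. The corresponding empirical measures form a flow $\bfm^{N,\alpha}$ with cost $\fJ^N(\alpha)$.

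\begin{lemma}[Comparison]\label{lem:compare}
Let $\eta\ge0$. If two flows satisfy $D_j(m'_j,m_j)\le C\W(\bar m'_j,\bar m_j)+\eta$ for all $j\in\cT$, then
\[
L(\bfm')\le L(\bfm)+C\big(\eta+\dfc(\bfm)+\dfc(\bfm')\big).
\]
\end{lemma}
\begin{proof}
Set $w_j:=\W(\bar m'_j,\bar m_j)$ and $\eta':=\eta+\dfc(\bfm)+\dfc(\bfm')$. The triangle inequality gives $w_0\le\eta'$ and $w_{j+1}\le Cw_j+\eta'$, so that $w_j\le C\eta'$. Moreover $L_j(m'_j)-L_j(m_j)\le Cw_j+\eta$, and the terminal costs differ by at most $Cw_T$.
\end{proof}

\begin{lemma}\label{lem:below}
Every flow satisfies $v(\mu)\le L(\bfm)+C\dfc(\bfm)$.
\end{lemma}
\begin{proof}
We use the classical elimination of randomization \cite{DWW}. Fix $\eta>0$. We construct a control $h(j,x)$ by induction on $j$. The state law $\nu$ at time $j$ produced by the earlier choices has no atoms, by the small ball condition. Partition $\R^d$ into countably many Borel sets $E$, and $A$ into finitely many Borel sets $A'$, all of diameter at most $\eta$. Split each $E$ into pieces of $\nu$-measure $m_j[\nu](E\times A')$ and send each piece to a point of the corresponding $A'$. Approximate this map in $L^1(\nu)$ by a Lipschitz function and project on $A$. We obtain a Lipschitz map $h(j,\cdot)$ with $\W(m^h_j,m_j[\nu])\le3\eta$. By \eqref{eq:glue} and Lemma \ref{lem:compare}, $J(\mu,h)\le L(\bfm)+C(\eta+\dfc(\bfm))$. Let $\eta$ tend to zero.
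\end{proof}

\subsection{Neural network approximation}
For an integer $n\ge1$ consider the thresholds $t_r:=r/(n-|r|)$, $r\in\Z$, $|r|<n$. They are the preimages of the points $r/n$ under $t\mapsto t/(1+|t|)$. Let $q_n:\R^d\to\R^d$ round each coordinate towards zero to a threshold. If $t\ge0$ is rounded to $t_r$, then $(t-t_r)/((1+t)(1+t_r))\le1/n$. Hence $q_n$ takes at most $M:=(2n)^d$ values, and
\begin{equation}\label{eq:quant}
|q_n(x)|\le|x|,\qquad|x-q_n(x)|\le C\br x^2/n,\qquad q_n\circ q_{2n}=q_n,\qquad q_1=0.
\end{equation}

In this subsection $N\ge C$, $M\le N$ and $\delta:=N^{-4/\beta}$. We call $\bfx\in(\R^d)^N$ \emph{separated} if $|x_i|\le N^2$ and $|x_i-x_{i'}|\ge\delta$ for all $i\ne i'$. A \emph{frame} for such an $\bfx$ is a number $u\in[0,1]$ and a unit vector $\mathsf e$, with $\mathsf e=1$ if $d=1$, such that
\begin{itemize}
\item all coordinates of the points $x_i+u\one$ are at distance at least $N^{-3}$ from the thresholds;
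\item $|\mathsf e\cdot(x_i-x_{i'})|\ge N^{-3}\delta$ for $i\ne i'$.
\end{itemize}
Frames exist, because uniformly drawn $u$ and $\mathsf e$ fail with probability at most $CN^2N^{-3}<1$. A frame assigns to $x=(x^1,\dots,x^d)$ the cell number
\[
c(x):=\sum_{l=1}^d(2n)^{l-1}\,\#\{r:t_r<x^l+u\}\in\{0,\dots,M-1\},
\]
and orders the points $x_i$ lexicographically by $(c(x_i),\mathsf e\cdot x_i)$. We call $\bfa\in(A_N)^N$ \emph{simple} for $\bfx$ if, in the order of some frame, the sequence $(a_i)$ consists of at most $2M+1$ constant runs.

The next lemma uses the sparsity of basic solutions of linear programs, as in the theory of constrained Markov decision processes \cite{Al}.

\begin{lemma}[Compression]\label{lem:compress}
Let $\bfx$ be separated, $j\in\cT$, and let $m$ have state marginal $\nu:=\mu^N(\bfx)$. There is a simple $\bfa$ such that
\[
D_j(\mu^N(\bfx,\bfa),m)\le C\big(S/n+M/N\big),\qquad S:=\nu(\br\cdot^2).
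\]
\end{lemma}
\begin{proof}
Fix a frame. We modify $m$ four times, and follow $\Gamma^\nu_j$ and $L^\nu_j$ with $\nu$ fixed.

First, move the $N_c$ points of each nonempty cell $c$ to their common value $y_c:=q_n(x_i+u\one)-u\one$, and each action to a nearest point of $A_N$. This gives a law
\[
m'=\frac1N\sum_{c}\sum_{a\in A_N}z_{c,a}\,\delta_{(y_c,a)},\qquad z_{c,a}\ge0,\qquad\sum_az_{c,a}=N_c,
\]
and $\W(m',m)\le CS/n$ by \eqref{eq:quant}.

Second, the row sums of $z$, the masses of the image of $\Gamma^\nu_j(m')$ under $q_n$, and $L^\nu_j(m')$ are at most $2M+1$ linear functions of $z$. By Carath\'eodory's theorem for cones, they take the same values at some $z''\ge0$ with at most $2M+1$ nonzero entries. Let $m''$ be the corresponding law. The measures $\Gamma^\nu_j(m')$ and $\Gamma^\nu_j(m'')$ have the same image under $q_n$, and their second moments are at most $CS$. By \eqref{eq:quant} their distance is at most $CS/n$.

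Third, round each nonzero entry of $z''$ up or down to an integer, keeping the row sums. This changes the action on a mass of at most $(2M+1)/N$ and moves no state. It therefore costs at most $CM/N$ in $\W$.

Finally, distribute the actions over the original points of each cell, with these multiplicities and in consecutive runs. The resulting $\bfa$ is simple, and moving the points back from $y_c$ costs at most $CS/n$.
\end{proof}

It is known that a few layers of width $w$ can store $w^2$ values; see \cite{YSJ}. We need a version for runs, with bounds on the weights.

\begin{lemma}[Exact representation]\label{lem:net}
There is a constant $C_1\ge1$ with the following property. For $j\in\cT$ let $\bfx_j$ be separated and $\bfa_j$ simple for $\bfx_j$. If $K\ge C_1\sqrt M$ and $\kappa\ge7+4/\beta$, then some $\alpha\in\cN^N_K$ satisfies $\alpha(j,x_{j,i},\nu)=a_{j,i}$ for all $j,i,\nu$.
\end{lemma}
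\begin{proof}
The features receive zero weights. Recall that $H$ is computed by two neurons.

\step{1}{Sorting the data}
Let $(u_j,\mathsf e_j)$ be a frame in which $\bfa_j$ is simple, with cell number $c_j$. The first hidden layer provides the function
\begin{align*}
z(j,x):=\sum_{j'\in\cT}\Big[&\sum_{l=1}^d(2n)^{l-1}\sum_{|r|<n}H\big(N^3(x^l+u_{j'}-t_r)+3N^5(j-j')\big)\\
&+H\Big(\frac12+\frac{\mathsf e_{j'}\cdot x}{4N^2}+j-j'\Big)\Big].
\end{align*}
For $|x|\le N^2$ the bracket equals $M$ if $j'<j$ and $0$ if $j'>j$. At the data points, therefore,
\[
z(j,x)=jM+c_j(x)+\frac12+\frac{\mathsf e_j\cdot x}{4N^2}.
\]
This takes $Cn\le C\sqrt M$ neurons if $d\ge2$. If $d=1$, the order of a frame is the usual one and we keep only the last term of the bracket. In both cases the $NT$ values of $z$ lie in $[0,TM]$ and are at least $\delta':=N^{-5}\delta/4$ apart. When they are read in increasing order, the actions form at most $w^2$ runs, where $w:=\lceil\sqrt{T(2M+1)}\rceil$.

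\step{2}{Finding the run}
Index the runs lexicographically by $(p,p')\in\{0,\dots,w-1\}^2$. Let $z_{p,p'}$ be the smallest value of $z$ in the run and $a_{p,p'}$ its action. For unused indices take $z_{p,p'}=TM+1$ and any action. Consider a data point in the run $(\bar p,\bar p')$. The second layer copies $z$ and computes
\[
I_p:=H\big(1+(z-z_{p,0})/\delta'\big)=1_{\{p\le\bar p\}},\qquad 0\le p<w.
\]
Every function of $\bar p$ is a linear combination of the $I_p$, with its increments as coefficients. The third layer can thus copy the $I_p$ and compute
\[
I'_{p'}:=H\big(1+(z-z_{\bar p,p'})/\delta'\big)=1_{\{p'\le\bar p'\}},\qquad 0\le p'<w.
\]
With $I'_w:=0$, the fourth layer and the output map compute
\[
\sum_{p'=0}^{w-1}\varrho\Big(a_{\bar p,p'}+c_*\one-2c_*(1-I'_{p'}+I'_{p'+1})\one\Big)-c_*\one=a_{\bar p,\bar p'}.
\]
These layers have width at most $Cw$. All coefficients are at most $CM/\delta'\le N^{7+4/\beta}$ in absolute value.
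\end{proof}

\subsection{Propagation of chaos}\label{sec:poc}
Let $s\in\{2,4\}$ and suppose that the $s$-th moments of $\mu$ and $\gamma$ are at most $C$. The case $s=4$ is used only in Section \ref{sec:gauss}. Set
\[
\Pi^i:=\br{X^i_0}\prod_{j\in\cT}\br{\xi^i_j},\qquad Z_s:=\frac1N\sum_{i=1}^N(\Pi^i)^s\ge1,\qquad\Omega_N:=\Big\{\frac1N\sum_{i=1}^N\Pi^i\le\E\Pi^1+1\Big\}.
\]
Whatever actions are used in \eqref{eq:part}, we have $\br{X^i_j}\le U^i_j$, where
\[
U^i_0:=\br{X^i_0},\qquad U^i_{j+1}:=C\Big(U^i_j+\frac1N\sum_{i'}U^{i'}_j\Big)\br{\xi^i_j}.
\]
By induction $\E(U^i_j)^2\le C$, and therefore $\E|V^N(\cN)|^2\le C$ for every class $\cN$. Similarly the laws $\mu_j$ have bounded $s$-th moments, so that $|J(\mu,\alpha)|\le C$ and $\cR^N(\cN)\le C$. Another induction gives
\begin{equation}\label{eq:env}
\br{X^i_j}\le C\Pi^i\le CN\qquad\text{and}\qquad\mu^N_j(\br\cdot)\le C\qquad\text{on }\Omega_N .
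\end{equation}

We say that a statement holds \emph{with high probability} if it holds on $\Omega_N$ outside an event of probability at most $CN^{-2}$. If $\E Y_N^2\le C$ and $N^{-1/2}\le C\epsilon_N$, then
\begin{equation}\label{eq:toO}
|Y_N|\le CZ_s\epsilon_N\ \text{ with high probability}\qquad\Longrightarrow\qquad Y_N=\cO(\epsilon_N).
\end{equation}
Indeed, $\mathbb P(\Omega_N^c)\le C/N$ by Chebyshev's inequality, so the bound in mean follows from the Cauchy--Schwarz inequality. The almost sure bound follows from the law of large numbers and the Borel--Cantelli lemma.

Fix a control $\alpha$, and set $\rho_0:=\mu$ and $\rho_{j+1}:=\Gamma_j(m^{N,\alpha}_j)$. Given the states up to time $j-1$, the variables $X^1_j,\dots,X^N_j$ are independent, and the average of their laws is $\rho_j$. We combine a self-normalized exponential inequality, of the kind found in \cite{De}, with the multiscale method of \cite{Du,FG}. Let
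\[
r_2:=N^{-1/(d+2)},\qquad r_4:=N^{-1/d}+N^{-1/2}\log N .
\]

\begin{lemma}[Sampling error]\label{lem:sample}
Fix $\alpha\in\cC$, $j\le T$ and $t>0$. Let $f$ be a Borel function with $f^2\le C\br\cdot^s$, and $Q$ a Markov kernel on $\R^d$ with $Q\br\cdot^s\le C\br\cdot^s$. On $\Omega_N$, outside an event of probability at most $Ce^{-t}$,
\begin{align}
|(\mu^N_j-\rho_j)(f)|&\le CZ_s\sqrt{t/N},\label{eq:one}\\
\W(\mu^N_jQ,\rho_jQ)&\le CZ_s\big(\sqrt{t/N}+r_s\big).\label{eq:all}
\end{align}
\end{lemma}
\begin{proof}
For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence every square integrable $Y$ satisfies
\[
\E\exp\Big(\lambda(Y-\E Y)-\frac{\lambda^2}2(Y^2+\E Y^2)\Big)\le1 .
\]
Apply this conditionally to the variables $f(X^i_j)$ with $\lambda=\pm\sqrt{t/N}$, and multiply over $i$. By Markov's inequality, with probability at least $1-2e^{-t}$,
\[
|(\mu^N_j-\rho_j)(f)|\le\sqrt{t/N}\,\Big(1+\frac12(\mu^N_j+\rho_j)(f^2)\Big).
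\]
On $\Omega_N$ we have $(\mu^N_j+\rho_j)(\br\cdot^s)\le CZ_s$ by \eqref{eq:env}. This proves \eqref{eq:one}.

Set $\varsigma:=(\mu^N_j-\rho_j)Q$ and fix $n$, with $M=(2n)^d$. If $|F|\le\br\cdot^{s/2}$, then $F\circ q_n$ is a convex combination of the at most $2^M$ functions $\varepsilon(q_n)\br{q_n}^{s/2}$, where $\varepsilon$ takes the values $\pm1$. Apply \eqref{eq:one} to their images under $Q$, with $t+M$ in place of $t$. On $\Omega_N$, outside an event of probability $2(2/e)^Me^{-t}$,
\begin{equation}\label{eq:level}
|\varsigma(F\circ q_n)|\le CZ_s\sqrt{(t+n^d)/N}\qquad\text{for all }F\text{ with }|F|\le\br\cdot^{s/2}.
\end{equation}
These probabilities sum over $n$ to at most $Ce^{-t}$, so we may assume \eqref{eq:level} for all $n$.

Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. By \eqref{eq:quant}, $|\varsigma(\phi-\phi\circ q_n)|\le CZ_s/n$. If $s=2$, we take $F=\phi$ and $n=\lceil N^{1/(d+2)}\rceil$, and \eqref{eq:all} follows by Kantorovich duality. If $s=4$, we take $N^{1/d}\le2^{l_0}\le2N^{1/d}$ and write
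\[
\phi\circ q_{2^{l_0}}=\sum_{l=1}^{l_0}(\phi-\phi\circ q_{2^{l-1}})\circ q_{2^l},\qquad|\phi-\phi\circ q_{2^{l-1}}|\le C2^{-l}\br\cdot^2 .
\]
Then \eqref{eq:level} gives $|\varsigma(\phi)|\le CZ_4\big(2^{-l_0}+\sum_{l\le l_0}2^{-l}\sqrt{(t+2^{ld})/N}\big)\le CZ_4(\sqrt{t/N}+r_4)$.
\end{proof}

Let $\cH=\{h_\theta:\theta\in\Theta\}$ be a family of controls that do not depend on the law. We say that $\cH$ has \emph{dimension $p$} if $\Theta\subset[-N^C,N^C]^p$ and
\[
|h_\theta(j,x)-h_{\theta'}(j,y)|\le N^C\big(|x-y|+\br x\,|\theta-\theta'|_\infty\big).
\]
As in the covering argument of Ng and Jordan \cite{NJ}, these large Lipschitz constants cost only a logarithm.

\begin{proposition}[Uniform propagation of chaos]\label{prop:poc}
Let $\cH$ have dimension $p\ge1$, and set $\Delta:=\sqrt{p\log N/N}+r_s$. With high probability,
\begin{equation}\label{eq:defect}
\sup_{h\in\cH}\dfc(\bfm^{N,h})\le CZ_s\Delta .
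\end{equation}
Under Assumption \ref{asm:tv} we also have, with high probability,
\begin{equation}\label{eq:ulln}
\sup_{h\in\cH}|\fJ^N(h)-J(\mu,h)|\le CZ_s\Delta .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1.} (Reduction to a finite family).
Run the particles with $h_\theta$ and with $h_{\theta'}$, and let $\varepsilon_j$ be the largest distance between corresponding states at time $j$. On $\Omega_N$ all states and noises are bounded by $CN$. Hence $\varepsilon_0=0$ and $\varepsilon_{j+1}\le N^C(\varepsilon_j+|\theta-\theta'|_\infty)$. The two particle flows are therefore within $N^C|\theta-\theta'|_\infty$ of each other in $\W$. The same recursion in expectation gives this bound for the two mean field flows. Thus there is a deterministic set $\Theta_0\subset\Theta$, with $\log|\Theta_0|\le Cp\log N$, such that on $\Omega_N$ restricting to $\Theta_0$ changes both suprema by at most $1/N$.

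We shall use Lemma \ref{lem:sample} at most $C$ times for each $\theta\in\Theta_0$, with $t:=\log|\Theta_0|+2\log N$. All these estimates hold together with high probability. Taking for $Q$ the identity gives \eqref{eq:defect}.

\step{2}{Comparison with the mean field laws}
Fix $h=h_\theta$ with $\theta\in\Theta_0$, and let $\mu_j$ be its mean field laws. Define the deterministic kernels
\[
Q_j(x,\cdot):=P_j(x,\mu_j,h(j,x)),\qquad Q_{l,j}:=Q_l\cdots Q_{j-1},
\]
where $Q_{j,j}$ is the identity. They satisfy $Q_{l,j}\br\cdot^s\le C\br\cdot^s$, and $\mu_j=\mu Q_{0,j}$. Telescoping gives
\begin{equation}\label{eq:tele}
\mu^N_j-\mu_j=\sum_{l=0}^j(\mu^N_l-\rho_l)Q_{l,j}+\sum_{l=0}^{j-1}(\rho_{l+1}-\mu^N_lQ_l)Q_{l+1,j}.
\end{equation}
If $|f|\le C\br\cdot$, then $|Q_{l+1,j}f|\le C\br\cdot$. By Assumption \ref{asm:tv} and \eqref{eq:env}, the second sum applied to $f$ is at most $C\sum_{l<j}\W(\mu^N_l,\mu_l)$ in absolute value. Take the supremum over $1$-Lipschitz $f$ vanishing at zero, and bound the first sum by \eqref{eq:all}. Induction on $j$ gives $\W(\mu^N_j,\mu_j)\le CZ_s\Delta$.

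Now apply \eqref{eq:tele} to the deterministic function $f=\ell(j,\cdot,\mu_j,h(j,\cdot))$, or to $f=G(\cdot,\mu_T)$ if $j=T$, and bound the first sum by \eqref{eq:one}. We obtain $|(\mu^N_j-\mu_j)(f)|\le CZ_s\Delta$. Replacing $\mu_j$ by $\mu^N_j$ inside $\ell$ and $G$ costs at most $c_*\W(\mu^N_j,\mu_j)$. This proves \eqref{eq:ulln}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $s=2$ and $\epsilon_N:=K^{-2/d}+K\sqrt{\log N/N}$. Since $r_2\le\max(K^{-2/d},K/\sqrt N)$, we have $r_2\le C\epsilon_N$. By \eqref{eq:toO}, it suffices to bound the errors by $CZ_2\epsilon_N$ with high probability. They are at most $C$ on $\Omega_N$, so we may assume that $N\ge C$ and $C_12^{d/2}\le K\le\sqrt N$.

\step{1}{The value is not too small}
Freezing a network only changes the bias of its first layer, by a vector that depends on $j$ and has entries at most $N^{\kappa+1}$. All frozen controls therefore lie in one deterministic family $\cH$ of dimension $p\le CK^2$. Moreover $\bfm^{N,\alpha}=\bfm^{N,\alpha^\circ}$. By \eqref{eq:defect}, with high probability,
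\begin{equation}\label{eq:defnet}
\dfc(\bfm^{N,\alpha})\le CZ_2\epsilon_N\qquad\text{for all }\alpha\in\cN^N_K .
\end{equation}
Lemma \ref{lem:below} then gives $V^N_K\ge v(\mu)-CZ_2\epsilon_N$.

\step{2}{Steering the particles}
Let $n$ be the largest integer such that $M=(2n)^d$ satisfies $C_1\sqrt M\le K$. Then $M\le N$ and $1/n+M/N\le C\epsilon_N$. Let $\bfm^*$ be the flow of a control whose cost is at most $v(\mu)+1/N$. By \eqref{eq:glue} and Lemma \ref{lem:compress}, for each $j$ and each separated $\bfx$ there is a simple $\bfa$ with
\begin{equation}\label{eq:steer}
D_j(\mu^N(\bfx,\bfa),m^*_j)\le C\,\W(\mu^N(\bfx),\bar m^*_j)+C\epsilon_N\,\mu^N(\bfx)(\br\cdot^2).
\end{equation}
For a given $\bfa$, the set of separated $\bfx$ for which $\bfa$ is simple and satisfies \eqref{eq:steer} is closed. Indeed, frames range over a compact set, and their margins make the order locally constant. Choose the first such $\bfa$ in a fixed enumeration of the finite set $(A_N)^N$, and a constant action if $\bfx$ is not separated. This is a Borel function of $(j,\bfx)$.

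Run \eqref{eq:part} with these actions. They are adapted, so the particles at each time are independent given the past. By the small ball condition, the probability that two of them are ever closer than $\delta$ is at most $TN^2c_*\delta^\beta\le CN^{-2}$. In view of \eqref{eq:env}, all $T$ configurations are separated with high probability.

\step{3}{The value is not too large}
On this event Lemma \ref{lem:net} gives a network $\alpha\in\cN^N_K$ that returns the chosen actions at the visited states. By induction on $j$, it generates the same particles. This network depends on the whole sample, but \eqref{eq:defnet} holds for all networks at once. By \eqref{eq:steer} and Lemma \ref{lem:compare},
\[
V^N_K\le L(\bfm^{N,\alpha})\le L(\bfm^*)+CZ_2\epsilon_N\le v(\mu)+CZ_2\epsilon_N .
\]

\step{4}{Regret}
Since $\fJ^N(\alpha)=\fJ^N(\alpha^\circ)$, we have
\[
\cR^N_K\le|V^N_K-v(\mu)|+\sup_{h\in\cH}|\fJ^N(h)-J(\mu,h)|,
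\]
and \eqref{eq:ulln} completes the proof.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}
Let $T\ge2$ and $A=[0,1]$, and let $\mu$ be uniform on $[0,1]^d$. Let $\gamma$ be either uniform on $[0,1]^d$ or standard Gaussian. With $e_1$ the first basis vector, we fix the dynamics
\[
X_{j+1}=X_j+a_je_1+\xi_j .
\]
Let $\mathfrak L$ be the set of costs $(\ell,G)$ that do not depend on the law, take values in $[0,2]$ and are $30$-Lipschitz. These problems satisfy Assumptions \ref{asm:main} and \ref{asm:tv} with common constants.

\begin{theorem}[Lower bound]\label{thm:lower}
There are $c>0$ and $N_0$, depending only on $d$, such that for every $N\ge N_0$ and every nonempty class $\cN\subset\cC$,
\[
\sup_{(\ell,G)\in\mathfrak L}\big|\E V^N(\cN)-v(\mu)\big|\ge c\,(\log N/N)^{1/(d+2)} .
\]
\end{theorem}

The exponent is that of nonparametric estimation of Lipschitz functions \cite{St}. The logarithm comes from the dynamics. A class with accuracy $1/n$ must be able to choose among $n$ first actions in each of $n^d$ cells. Followed by an oscillating second action, these choices produce $n$ orthogonal bets on the future noise, and the best of them gains an additional factor $\sqrt{\log n}$. We make this precise by a second moment version of the soft covering argument of information theory \cite{Wy}.

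\begin{proof}
Each control defines a continuous map from $\cT\times(\R^d)^N$ to $A^N$, and such maps form a separable metrizable space under locally uniform convergence. We may thus replace $\cN$ by a countable subset without changing any of the values $V^N(\cN)$. Set
\[
n:=\lfloor(N/\log N)^{1/(d+2)}\rfloor,\qquad M:=n^d,\qquad\tau:=\sqrt{M\log n/N}.
\]
For large $N$, both $1/n$ and $\tau$ are of order $(\log N/N)^{1/(d+2)}$, and $\tau<1$. We denote by $Y^i_j$ and $\zeta^i_j$ the first coordinates of $X^i_j$ and $\xi^i_j$.

\step{1}{The costs}
Costs that are not specified are zero. In the \emph{first problem}, the cost at time $1$ is $1-\E\cos2\pi(x^1+a+\zeta^1_1)$ and the cost at time $2$ is $1+\cos2\pi x^1$. Every control has expected cost $2$, so the value is $2$. Let $V_*$ denote $V^N(\cN)$ for this problem.

Divide $[0,1]^d$ into $M$ cubes $E_c$ of side $1/n$. Set $\mathbb G:=\{0,1/n,\dots,(n-1)/n\}$ and $\chi(y):=\frac n2\min(y^2,9)$, which is $3n$-Lipschitz. For $\omega\in\mathbb G^M$, \emph{problem $\omega$} has the costs
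\begin{align*}
\ell(0,x,a)&:=\min\big(|a-\omega_c|,\dist(x,\partial E_c)\big)\quad\text{for }x\in E_c,\\
\ell(1,x,a)&:=\frac1n\Big(1-\cos2\pi\big(x^1+a-\chi(x^1)\big)\Big).
\end{align*}
All these costs belong to $\mathfrak L$. In problem $\omega$, take $a_0=\omega_c$ on $E_c$ and let $a_1$ be the fractional part of $\chi(x^1)-x^1$. This gives a flow with zero cost and zero defect, so the value is $0$ by Lemma \ref{lem:below}. If $\E V^N(\cN)\ge1/(6400dn)$ in one of these problems, we are done. We assume the contrary and prove that $\E V_*\le2-\tau/200$.

\step{2}{The class follows a random pattern}
The density of $\zeta^i_j$ is at least $1/5$ on $[0,1]$. We can therefore attach to $\xi^i_j$ a mark $B^i_j\in\{0,1\}$ so that the pairs $(\xi^i_j,B^i_j)$ are i.i.d.\ and independent of the initial positions, $\mathbb P(B^i_j=1)=1/5$, and $\zeta^i_j$ is uniform on $[0,1]$ given $B^i_j=1$. Let $\cG$ be generated by $(X^i_0,\xi^i_0,B^i_0)_{i\le N}$. Draw $\omega$ uniformly from $\mathbb G^M$, independently of everything else, and write $\omega^i:=\omega_c$ if $X^i_0\in E_c$.

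The realized cost of a control in problem $\omega$ is measurable with respect to $(\cG,\omega)$. Hence there is a $(\cG,\omega)$-measurable $\hat\alpha\in\cN$ whose realized cost in problem $\omega$ has mean at most $1/(3200dn)$. From now on, states and actions are those generated by $\hat\alpha$, and $\ell^i_0,\ell^i_1$ are the two costs of particle $i$ in problem $\omega$. Set
\[
S^i(a):=\chi(Y^i_0+a+\zeta^i_0),\qquad\varepsilon_i:=1-\cos2\pi\big(Y^i_1+a^i_1-S^i(\omega^i)\big)\in[0,2].
\]
Since $\chi(Y^i_1)=S^i(a^i_0)$, we have $\varepsilon_i\le n\ell^i_1+\min(2,6\pi n|a^i_0-\omega^i|)$. If $X^i_0$ is at distance at least $1/(80dn)$ from the boundary of its cube, this is at most $160dn(\ell^i_0+\ell^i_1)$. The opposite event has probability at most $1/40$. Consequently
\begin{equation}\label{eq:follow}
\E\Big[\frac1N\sum_i\varepsilon_i\Big]\le\frac{160dn}{3200dn}+\frac2{40}=\frac1{10}.
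\end{equation}

\step{3}{A change of measure}
Define
\[
\phi^i(a):=B^i_0B^i_1\cos2\pi\big(S^i(a)+\zeta^i_1\big),\qquad\frac{\dd\tilde{\mathbb P}}{\dd\mathbb P}:=\prod_{i=1}^N\big(1-\tau\phi^i(\omega^i)\big).
\]
Given $(\cG,\omega)$, the factors are independent with mean one. So $\tilde{\mathbb P}$ is a probability measure that agrees with $\mathbb P$ on $(\cG,\omega)$. Under $\tilde{\mathbb P}$, the conditional mean of the cost of particle $i$ in the first problem is
\[
2-\frac\tau5B^i_0\int_0^1\cos2\pi(Y^i_1+a^i_1+z)\,\cos2\pi(S^i(\omega^i)+z)\,\dd z=2-\frac\tau{10}B^i_0(1-\varepsilon_i).
\]
As $B^i_0(1-\varepsilon_i)\ge B^i_0-\varepsilon_i$, it follows from \eqref{eq:follow} that
\begin{equation}\label{eq:gain}
\tilde\E V_*\le2-\tau/100 .
\end{equation}

\step{4}{The change is hard to detect}
Averaging over $\omega$, we find that the density of $\tilde{\mathbb P}$ on the sample and its marks is
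\[
\Lambda=\prod_c\ \frac1n\sum_{a\in\mathbb G}\ \prod_{i:X^i_0\in E_c}\big(1-\tau\phi^i(a)\big).
\]
Let $\mathbf X_0$ be the vector of initial positions and $N_c$ the number of them in $E_c$. Given $\mathbf X_0$ and $B^i_0=1$, the difference $S^i(a)-S^i(a')$ equals $n(a-a')\zeta^i_0$ plus a constant, and $\zeta^i_0$ is uniform on $[0,1]$. For $a,a'\in\mathbb G$ the number $n(a-a')$ is an integer. Hence
\[
\E[\phi^i(a)\phi^i(a')\mid\mathbf X_0]=\frac1{50}1_{\{a=a'\}},\qquad
\E[\Lambda^2\mid\mathbf X_0]=\prod_c\Big(1-\frac1n+\frac1n\Big(1+\frac{\tau^2}{50}\Big)^{N_c}\Big).
\]
We have $\E[\Lambda\mid\mathbf X_0]=1$, and $N_c$ is binomial with parameters $N$ and $1/M$. By Jensen's inequality,
\[
\E[\Lambda\log\Lambda]\le\E\log\E[\Lambda^2\mid\mathbf X_0]\le\frac Mn\exp\Big(\frac{N\tau^2}{50M}\Big)\le\frac M{\sqrt n}.
\]

\step{5}{Conclusion}
For a fixed control, the actions at times $0$ and $1$ do not depend on $(\xi^i_1)_i$. Given $\cG$, the variable $V_*$ is thus a function of $\xi^1_1,\dots,\xi^N_1$ that changes by at most $2/N$ when one of them is changed. Set $U:=\E[V_*\mid\cG]-V_*$. The bounded differences inequality \cite{Mc} states that $\log\E e^{\lambda U}\le\lambda^2/(2N)$ for all $\lambda$. Combining this with the entropy inequality $\lambda\E[\Lambda U]\le\E[\Lambda\log\Lambda]+\log\E e^{\lambda U}$ and optimizing in $\lambda>0$, we get
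\[
\E V_*-\tilde\E V_*=\E[\Lambda U]\le\Big(\frac{2M}{N\sqrt n}\Big)^{1/2}=\tau\Big(\frac2{\sqrt n\log n}\Big)^{1/2}.
\]
For large $N$ this is at most $\tau/200$, and \eqref{eq:gain} gives $\E V_*\le2-\tau/200$.
\end{proof}

\section{A problem specific architecture}\label{sec:gauss}
By Theorem \ref{thm:lower}, a faster rate requires a class that knows something about the costs. We show that, with Gaussian noise, it is enough to let the architecture evaluate $b$ and $\ell$.

\begin{assumption}[Gaussian noise]\label{asm:gauss}
Assumption \ref{asm:main} holds, $\gamma$ is the standard Gaussian law on $\R^d$, $\sigma$ is a constant matrix with $|\sigma^{-1}|\le c_*$, and $\int e^{|x|^2/c_*}\mu(\dd x)\le c_*$.
\end{assumption}

\subsection{Hypothesis class}
Let $\gamma_\sigma$ be the law of $\sigma\xi_0$ and set $R:=\log N$. Let $\Phi:\R^d\to\R^{p_0}$ list the functions $\cos(\pi z\cdot y/R)$ and $\sin(\pi z\cdot y/R)$ for $z\in\Z^d$ with $|z|\le R^2$, so that $p_0\le CR^{2d}$. Write $A_N=\{a_1,\dots,a_I\}$. For each $j\in\cT$ the trainable parameters are
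\begin{itemize}
\item a multiplier $\lambda\in[-N,N]^{p_0}$;
\item a frequency $w\in[0,N^{1+1/\beta}]^d$ and a phase $w_0\in[0,1]$;
\item if $j\ge1$, the locations and the weights of a probability measure $\eta$ with $p_0+1$ atoms in $\{|y|\le R/4\}$.
\end{itemize}
The measures $\nu_0:=\mu$ and $\nu_j:=\eta*\gamma_\sigma$ stand in for the population. Define scores, softmin weights and a label by
\begin{gather*}
S(x,a):=\ell(j,x,\nu_j,a)+\lambda\cdot\Phi\big(x+b(j,x,\nu_j,a)\big),\\
\varpi_r(x):=\frac{e^{-NS(x,a_r)}}{\sum_{r'}e^{-NS(x,a_{r'})}},\qquad u(x):=2\dist(w\cdot x+w_0,\Z).
\end{gather*}
The control is
\[
h(j,x):=a_1+\sum_{r=1}^{I-1}(a_{r+1}-a_r)\,H\Big(NI\big[u(x)-\varpi_1(x)-\dots-\varpi_r(x)\big]\Big).
\]
It is a convex combination of the $a_r$. It imitates a draw from the weights $\varpi_r(x)$, with the oscillating label $u(x)$ in place of a uniform random number. Let $\cH^N$ be the set of these controls. All the maps composed here have Lipschitz constants at most $N^C$, apart from a factor $\br x$ in the dependence on $w$. Hence $\cH^N$ has dimension $p\le CR^{2d}$ in the sense of Section \ref{sec:poc}.

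\subsection{Convergence}
\begin{theorem}\label{thm:gauss}
Under Assumption \ref{asm:gauss}, both $V^N(\cH^N)-v(\mu)$ and $\cR^N(\cH^N)$ are
\[
\cO\big(N^{-1/d}+N^{-1/2}(\log N)^{d+1}\big).
\]
Suppose in addition that $b,\ell,G$ are $c_*$-Lipschitz in the law with respect to $|\nu(\varphi)-\nu'(\varphi)|$, for a Lipschitz map $\varphi$ from $\R^d$ to a Euclidean space. Then the term $N^{-1/d}$ can be dropped, and $C$ depends also on $\varphi$.
\end{theorem}

\begin{remark}
No class improves on the exponents, even if it is designed for the problem. Take $T=1$, $b=-x$ and $\ell=0$, so that the control has no effect. If $G(x,\nu)=\W(\nu,\gamma_\sigma)$, then $v(\mu)=0$ and $V^N\ge cN^{-1/d}$, because $N$ balls of radius $2cN^{-1/d}$ carry at most half of the mass of $\gamma_\sigma$ when $c$ is small. If $G(x,\nu)=|x|$, the error is of order $N^{-1/2}$ by the central limit theorem.
\end{remark}

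The proof uses the fact that Gaussian mixtures are nearly determined by few moments, which is familiar from density estimation \cite{GV}.

\begin{lemma}\label{lem:fourier}
If the probability measures $\eta,\eta'$ satisfy $\int_{|y|\ge R/2}|y|\,\dd(\eta+\eta')\le C/N$, then
\[
\W(\eta*\gamma_\sigma,\eta'*\gamma_\sigma)\le CR\,|\eta(\Phi)-\eta'(\Phi)|+C/N .
\]
\end{lemma}
\begin{proof}
Both convolutions give $|y|1_{\{|y|\ge R\}}$ an integral of at most $C/N$. Reducing them modulo $2R$ to the cube $[-R,R)^d$ therefore moves them by at most $C/N$ in $\W$. The distance between the reduced measures is at most $CR$ times the $L^1$ distance $\varepsilon$ between their densities. The reduction preserves the Fourier transform at the frequencies $\pi z/R$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\varepsilon^2\le|\eta(\Phi)-\eta'(\Phi)|^2+4\sum_{|z|>R^2}e^{-|z|^2/(CR^2)}\le|\eta(\Phi)-\eta'(\Phi)|^2+CN^{-4}.\qedhere
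\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\bfm^*$ be the flow of a control with cost at most $v(\mu)+1/N$. We choose the parameters of $h\in\cH^N$ by induction on $j$. Let $\mu_j$ be the law produced by the earlier choices and set $m:=m^*_j[\mu_j]$. We shall achieve
\begin{equation}\label{eq:goal}
D_j(m^h_j,m)\le CR^{d+1}/\sqrt N .
\end{equation}
The drift has linear growth, so $\int e^{|x|^2/C}\dd\mu_j\le C$ for all controls. The same bound holds for the laws of $x+b$ that appear below. In particular, they give $|y|1_{\{|y|\ge R/4\}}$ an integral of at most $C/N$.

\step{1}{The population}
If $j\ge1$, then $\mu_j=\eta^0*\gamma_\sigma$, where $\eta^0$ is the law of $x+b$ at time $j-1$. Move the mass of $\eta^0$ outside $\{|y|\le R/4\}$ to the origin. By Carath\'eodory's theorem, some $\eta$ with $p_0+1$ atoms in this ball gives $\Phi$ the same integral as the resulting measure. By Lemma \ref{lem:fourier}, $\W(\nu_j,\mu_j)\le C/N$. This is also true for $j=0$. With an error of $C/N$ in \eqref{eq:goal}, we may therefore evaluate the coefficients at $\nu_j$ and assume that the actions of $m$ lie in $A_N$. We write $\ell(x,a):=\ell(j,x,\nu_j,a)$ and $\Psi(x,a):=\Phi(x+b(j,x,\nu_j,a))$.

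\step{2}{The multiplier}
Let $m_\lambda:=\mu_j(\dd x)\sum_r\varpi_r(x)\delta_{a_r}(\dd a)$. The continuous map $\lambda\mapsto\frac N2(m_\lambda-m)(\Psi)$ sends $[-N,N]^{p_0}$ to itself. By Brouwer's theorem it has a fixed point $\lambda$. The softmin weights satisfy
\[
\sum_r\varpi_r(x)S(x,a_r)\le\min_rS(x,a_r)+\frac{\log I}N .
\]
Integrating against $\mu_j$ gives $m_\lambda(S)\le m(S)+\log I/N$, and hence
\[
(m_\lambda-m)(\ell)+\frac N2\,|(m_\lambda-m)(\Psi)|^2\le\frac{CR}N .
\]
The two laws have the same state marginal, so $|(m_\lambda-m)(\ell)|\le C$. It follows that $(m_\lambda-m)(\ell)\le CR/N$ and $|(m_\lambda-m)(\Psi)|\le C/\sqrt N$.

\step{3}{The label}
Draw $(w,w_0)$ uniformly. For each $x$ the label $u(x)$ is uniform on $[0,1]$. The ramps in the definition of $h$ have total length at most $1/N$, so the law of $h(j,x)$ is within $1/N$ of $\sum_r\varpi_r(x)\delta_{a_r}$ in total variation.

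If $|x-y|_\infty\ge N^{-1/\beta}$, one of the independent summands of $w\cdot(x-y)$ is uniform on an interval of length at least $N$. Then $w\cdot(x-y)$ modulo one is within $1/N$ of the uniform law in total variation. Since $w\cdot x+w_0$ modulo one is uniform and independent of $w$, the pair $(u(x),u(y))$ is within $1/N$ of the uniform law on $[0,1]^2$. The remaining pairs $(x,y)$ have $\mu_j\otimes\mu_j$-measure at most $C/N$, by the small ball condition. For every bounded Borel function $\psi(x,a)$ we thus have
\[
\E\,|(m^h_j-m_\lambda)(\psi)|^2\le C\|\psi\|_\infty^2/N .
\]
Sum this over the components of $\Psi$ and the bounded function $\ell(x,a)-\ell(x,a_1)$. We find $(w,w_0)$ with
\[
|(m^h_j-m_\lambda)(\Psi)|+|(m^h_j-m_\lambda)(\ell)|\le CR^d/\sqrt N .
\]
Together with Step 2 and Lemma \ref{lem:fourier}, this proves \eqref{eq:goal}. By \eqref{eq:glue} and Lemma \ref{lem:compare},
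\begin{equation}\label{eq:approx}
v(\mu)\le\inf_{h\in\cH^N}J(\mu,h)\le v(\mu)+CR^{d+1}/\sqrt N .
\end{equation}

\step{4}{The sampling error}
Differentiating the Gaussian density along the segment from $y$ to $y'$ gives, for $|f|\le\br\cdot$,
\begin{equation}\label{eq:gausstv}
|\E f(y+\sigma\xi_0)-\E f(y'+\sigma\xi_0)|\le C(\br y+\br{y'})\,|y-y'| .
\end{equation}
So Assumption \ref{asm:tv} holds with a constant $C$. The first claim follows from \eqref{eq:approx}, from \eqref{eq:ulln} with $s=4$ and $p\le CR^{2d}$, and from \eqref{eq:toO}.

Under the additional assumption, \eqref{eq:gausstv} bounds the second sum in \eqref{eq:tele}, applied to $f$ with $|f|\le C\br\cdot$, by $C\sum_{l<j}|(\mu^N_l-\mu_l)(\varphi)|$. We can then run the induction in the proof of Proposition \ref{prop:poc} with the components of $\varphi$ as the only test functions. This uses \eqref{eq:one} in place of \eqref{eq:all}, and gives \eqref{eq:ulln} with $\Delta=\sqrt{p\log N/N}$. The second claim follows.
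\end{proof}

\section{Conclusions}\label{sec:concl}
With one simulation of $N$ particles and a hypothesis class chosen independently of the costs, the best worst-case accuracy for $T\ge2$ is $(\log N/N)^{1/(d+2)}$. Ordinary ReLU networks attain it. The lower bound uses no interaction, so the mean field coupling does not affect this rate. The coupling does determine the rate when the noise is Gaussian and the architecture may evaluate the coefficients.

Our constants grow at least exponentially with $T$, and we make no claim about the continuous-time limit. We also do not estimate the computational cost of minimizing the loss. This matters in Section \ref{sec:gauss}, where the controls have few parameters but oscillate rapidly.

\appendix
\section{The additional assumptions}

\subsection{No rate holds without a condition on small balls}
Take $d=T=1$, $A=[0,1]$, $X_1=a_0$, $\ell=0$ and $G(x,\nu)=\W(\nu,\mathrm{Leb}_{[0,1]})$. Let $1\le\Lambda_N\uparrow\infty$ and $1\ge\epsilon_N\downarrow0$ be arbitrary sequences. Choose an absolutely continuous $\mu$ on $[0,1]$ that gives mass at least $\epsilon_N$ to $[0,\epsilon_N/(4\Lambda_N)]$ for every $N$. These data satisfy the assumptions of \cite{STY}. Approximating the distribution function of $\mu$ by Lipschitz maps shows that $v(\mu)=0$.

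A control that is $\Lambda_N$-Lipschitz in $x$ maps $[0,\epsilon_N/(4\Lambda_N)]$ into an interval $I$ of length $r:=\epsilon_N/4$. Testing with $(r-\dist(\cdot,I))^+$ shows that its realized cost is at least $r\mu^N_0([0,\epsilon_N/(4\Lambda_N)])-2r^2$. For every class $\cN$ of such controls,
\[
\E V^N(\cN)-v(\mu)\ge\epsilon_N^2/8 .
\]
Thus convergence can be arbitrarily slow, however fast the Lipschitz constants are allowed to grow.

\subsection{Labelled particles}
Drop the small ball condition, and give the networks the number $i/N$ as one more input. Let
\[
\bar v(\mu):=\inf\{L(\bfm):\dfc(\bfm)=0\}
\]
be the value with randomized actions. If $\kappa\ge12$, then $V^N_K-\bar v(\mu)$ satisfies the bounds of Theorem \ref{thm:main}. This covers atomic laws and deterministic dynamics.

Indeed, Lemma \ref{lem:below} holds for $\bar v$ directly by \eqref{eq:glue} and Lemma \ref{lem:compare}. The proof of \eqref{eq:defect} is unchanged, because labels do not affect conditional independence. In Step 2 of the proof of Theorem \ref{thm:main}, take $\delta=N^{-5}$ and apply Lemmas \ref{lem:compress} and \ref{lem:net} to the points $X^i_j+\eta_j(i/N)\one$. Here $\eta_j$ is the smallest number in $[0,1/N]$ for which these points are at least $\delta$ apart. It exists because each pair excludes an open interval of length at most $2N^{-4}$. The shift moves each point by at most $C/N$, so \eqref{eq:steer} still holds. It is affine in the inputs, so it is absorbed by the first layer.

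\subsection{Unbounded control sets}
Let $A$ be closed and convex with $0\in A$. Keep Assumption \ref{asm:main}, except that the bounds at $(0,\delta_0)$ are required only for $a=0$, and the Lipschitz constant of $\ell$ may depend on a bound for $|a|$. Assume that
\[
\big(\ell(j,x,\nu,a)-\ell(j,x,\nu,0)\big)/|a|\to\infty\qquad\text{as }|a|\to\infty,
\]
uniformly in $(j,x,\nu)$. Then $v(\mu)$ does not change when $A$ is replaced by $A\cap\{|a|\le r_0\}$ for a large $r_0$, and our upper bounds apply to this compact set.

To see this, take the flow of a bounded control and modify it backwards in time. Suppose that its actions after time $j$ are bounded by $r_{j+1}$. At time $j$, replace the actions with $|a|>r_j$ by $0$, and rebuild the later laws by \eqref{eq:glue} so that the defect remains zero. By the proof of Lemma \ref{lem:compare}, the later costs increase by at most $C(r_{j+1})\int_{|a|>r_j}|a|\,\dd m_j$. If $r_j\ge r_{j+1}$ is large enough, independently of the flow, this is no more than the saving at time $j$. After $T$ steps all actions are bounded by $r_0$ and the cost has not increased. Lemma \ref{lem:below}, applied to the compact control set, gives the claim.

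\end{document}
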